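# Size-Free Validation for Saturated Fixed-Effect Inference under Weakly Dependent Nonclassical Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correcting a fixed-effect regression for nonclassical measurement error requires the within variance of the error, a quadratic form that couples all records. We ask how many records must be validated to learn it. Suppose the error has bounded fourth moments and is the sum of a linear function of a few observed variables, cell effects of bounded mean square, and a remainder whose second-moment matrix has bounded eigenvalues. Each part may be correlated with the true regressor and the outcome. Then, for any fixed number of factors and any accuracy, one validation budget suffices for every fixed-effect design, whatever its size, balance or connectivity. The reason is arithmetic: a matrix of dummies has few small nonzero singular values. The conclusion fails for simple random validation, and it fails for continuous controls even in a Gaussian linear model. For arbitrary controls and error classes defined by moment bounds, any adaptive audit of $m$ records with worst-case error $\varepsilon$ can be replaced by $O(m^3/\varepsilon^2)$ pairs of records drawn in advance, with error $8\varepsilon$. This yields a necessary and sufficient condition for size-free validation. With two factors the error is $O(m^{-1/6})$, and it is $O(m^{-1/2}\log m)$ when the measurement error is a unit effect plus the remainder. With three or more, the worst-case error lies between the orders $1/\log m$ and $1/\log\log m$. We do not close that gap.

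## 1. Introduction

Validation studies rest on a basic fact about sampling: precision depends on how many records are checked, and not on how many there are. A few hundred matches to payroll records can describe the errors of a national survey (Bound et al., 1994). The same logic supports estimation with auxiliary data (Chen, Hong and Tamer, 2005) and the correction of machine-generated variables by a small set of human labels (Angelopoulos et al., 2023).

This paper asks whether that fact survives fixed-effect saturation. Halkiewicz (2026) shows that, under classical error, the adequacy of saturated inference turns on the within reliability of the regressor. He takes that number from outside the regression and leaves nonclassical error open. Let $X^*=X+\nu$ be the observed regressor and $M$ the matrix that removes the fixed effects. Apart from linear terms that ordinary sampling handles, both the within reliability and the corrected coefficient depend on the error only through the *within noise*

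$$q=\nu'M\nu/n .$$

There is good reason to expect $q$ to be expensive. In a worker–firm panel, or a trade panel with missing flows, $M$ is generally dense, so one residual of $\nu$ depends on every connected record. We show that simple random validation needs order $\sqrt n$ records in a saturated design. With continuous controls, no choice of records keeps the budget bounded.

Fixed effects escape this. Consider a design with $K$ factors, and let $\rho$ be the rank of its dummies divided by $n$. Suppose the error is weakly dependent apart from cell effects and a linear function of $p$ observed variables, with dependence constant $s$ (Assumptions 1 and 2). For every integer $T\ge2$, validating $r$ suitably drawn pairs of records gives

$$\mathbb E|\widehat q-q|\;\le\;(2^T+p)\sqrt{\frac3r}\;+\;2s\left\{\frac{K^2}{T}+\frac{2\rho\log(2K^2/\rho)}{\log T}\right\}.$$

Since $\rho\le1$, the right side can be made small by a choice of $T$ and $r$ that ignores the design. We call such validation *size-free*.

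> **What the audit recovers.** The targets are the within reliability and the coefficient that the researcher would have reported with the true regressor. No regression model is assumed. The upper confidence bound on $q$ needs only a fourth-moment bound. Weak dependence is used to show that this bound is close to the truth.

### 1.1 Scope and relation to prior work

**Relation to Gao, Mao and Yan.** The closest paper is Gao, Mao and Yan (2026). They validate random rectangles of two units and two dates in a balanced two-way panel. They obtain unbiased moments, the parametric rate and a limit theory without restricting the form of the measurement error. On balanced panels we do not improve on their results. Their identity requires every unit at every date, and an unbalanced design may contain no rectangle at all. We treat every design and any number of factors, at the price of a condition on dependence. Theorem 3 shows that some such condition is necessary.

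**When the quadratic term matters.** If $\nu$ is orthogonal to $MX$, then $q=\nu'MX^*/n$, which is linear in $\nu$. If $MX^*$ is orthogonal to the regression error, it is a valid instrument and $q$ is not needed. Our subject is the remaining case, in which the error is correlated with both the regressor and the regression error. An example is a mean-reverting label produced from a text that also describes the outcome.

The contributions are the following.

1. Size-free validation for every design with a fixed number of factors, under Assumptions 1 and 2 (Theorem 1), with finite-sample confidence sets for the coefficient (Proposition 2).
2. A separation between two factors, where the error falls polynomially in the budget, and three, where in the worst case it falls at best logarithmically (Theorems 2 and 3).
3. For arbitrary controls, a convex program that bounds from both sides what any audit can achieve (Theorem 4). It characterizes the families of designs that admit size-free validation, with or without weak dependence (Corollary 1).

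### 1.2 Related literature

Griliches and Hausman (1986) showed that panel transformations amplify classical error, and Rosenberg (2026) builds a workflow around within reliability. Battaglia et al. (2024) and Broska and Howes (2026) study inference with machine-generated variables, the latter with independent clusters. Square-root sample sizes for quadratic functionals are familiar from Kong and Valiant (2018).

Several of our tools are borrowed.

- The determinant argument of Lemma 1 is that of Lück (1994), who used it to approximate $L^2$-Betti numbers.
- Hadamard correlations were shown to be hard to detect from few coordinates by Aaronson and Ambainis (2018). Interpolation between Gaussian laws is standard in that literature (Bansal and Sinha, 2021).
- The encoding of linear equations by three-way tables follows De Loera and Onn (2006).
- The duality in Theorem 4 is in the tradition of Donoho and Liu (1991).
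- With two factors, the hat matrix is a signed transfer-current matrix of a graph. Its $\ell_1$ norm was bounded in terms of the size of the graph by Schild, Rao and Srivastava (2018), and sharply by Gurel-Gurevich, Nachmias and Sachdeva (2026). We take from the latter the idea of controlling this norm by entropy. Our count of small eigenvalues for two factors is the spectral-embedding argument of Lyons and Oveis Gharan (2018).

Sections 2 and 3 give the setup and two negative results. Section 4 contains the main theorem and the rates. Section 5 treats a given design and states a protocol. Sections 6 and 7 give extensions and conclude. The Supplement contains the deferred proofs.

## 2. Setup

For records $i=1,\dots,n$ the researcher observes $Y_i$ and $X_i^*=X_i+\nu_i$. The control matrix $D$ is nonrandom with rank $d\ge1$. Write $\rho=d/n$, let $P$ be the projection on its column space, and put $M=I-P$.

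A *$K$-way design* consists of $K$ partitions of the records, called factors, with one dummy in $D$ for each cell of each factor. Nothing is assumed about the partitions. The matrix $P_k$ that averages within the cells of factor $k$ is a symmetric, doubly stochastic projection. We write $M_k=I-P_k$.

For matrices, $\langle A,B\rangle=\operatorname{tr}(A'B)$, $\|A\|_1=\sum_{ij}|A_{ij}|$ and $\|A\|_{\max}=\max_{ij}|A_{ij}|$. The Frobenius and nuclear norms are $\|A\|_F$ and $\|A\|_*$.

Define

$$H=\frac{X'MX}{n},\qquad S=\frac{X'MY}{n},\qquad H_Y=\frac{Y'MY}{n},$$

and let $H^*,S^*$ be the versions computed from $X^*$. The within reliability is $H/H^*$. When $H>0$, the coefficient on the true regressor is $\beta^{\mathrm{or}}=S/H$. Expanding $X=X^*-\nu$ gives

$$H=H^*-2l_1+q,\qquad S=S^*-l_2,\qquad l_1=\frac{\nu'MX^*}{n},\quad l_2=\frac{\nu'MY}{n}. \tag{1}$$

The linear terms are estimable at the usual rate on any design (Section 5.3), so we concentrate on $q$.

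**Assumption 1 (Moments).** $\mathbb E\nu_i^2\le1$ and $\mathbb E\nu_i^4\le3$ for every $i$.

Any known bound on the fourth moments takes this form after a change of units.

**Definition 1 (Audit).** An *audit with budget $m$* sees $(D,X^*,Y)$ and selects at most $m$ records. It may select them at random and in light of earlier answers. It learns $X_i$ for each selected record and returns an estimate $\widehat q$. It is *nonadaptive* if its selections ignore the answers. Its *risk* is $\mathbb E|\widehat q-q|$.

Our audits have one form. Given a symmetric matrix $A$, the *pair audit* draws $r$ independent ordered pairs $(i,j)$ with probabilities $|A_{ij}|/\|A\|_1$. It reports the average of

$$\frac{\|A\|_1}{n}\operatorname{sign}(A_{ij})\,\nu_i\nu_j ,$$

or zero if $A=0$. Its budget is $2r$. Conditional on the full data, its mean is $\nu'A\nu/n$ and its variance is at most

$$\frac{\|A\|_1}{n^2r}\sum_{ij}|A_{ij}|\,\nu_i^2\nu_j^2 . \tag{2}$$

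If $A$ is nonrandom and $\|A\|_1\le\kappa n$, Assumption 1 bounds the expectation of (2) by $3\kappa^2/r$.

**Definition 2 (Error class).** An *error class* is a compact convex set $\mathcal S$ of positive semidefinite matrices with diagonal entries at most one. It must contain $I$, and it must contain $\Sigma'$ whenever $0\preceq\Sigma'\preceq\Sigma\in\mathcal S$. The *worst-case risk* over $\mathcal S$ is the supremum of the risk over all laws of $(X^*,Y,\nu)$ that satisfy Assumption 1 and $\mathbb E\nu\nu'\in\mathcal S$. Its infimum over audits with budget $m$ is $R(m)$.

The two leading classes are

$$\mathcal S_{\mathrm w}=\{\Sigma:0\preceq\Sigma\preceq I\},\qquad \mathcal S_{\mathrm{all}}=\{\Sigma\succeq0:\max_i\Sigma_{ii}\le1\}.$$

The first is weak dependence in the bounded-eigenvalue sense of Chamberlain and Rothschild (1983). The second leaves dependence unrestricted.

## 3. Two baselines that fail

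Weak dependence alone does not make validation cheap. Both the selection of records and the nature of the controls matter.

**Proposition 1.**

(a) *(Random validation.)* For any controls, let $h_i=P_{ii}$. Every audit based on a simple random sample of $m$ records has worst-case risk over $\mathcal S_{\mathrm w}$ at least

$$\frac17\left\{\frac1n\sum_ih_i(1-h_i)-\frac{3m}{\sqrt n}\right\}.$$

(b) *(Continuous controls.)* For each power of two $n\ge2$ there are controls of rank $n/2$ and two Gaussian laws with the following properties. Under both laws $\mathbb E\nu\nu'\preceq I$ and

$$Y=X\beta+D\pi+u,\qquad u\sim N(0,\sigma^2I)\ \text{ independent of }(X,\pi).$$

Under the first $(\beta,\sigma^2)=(2/3,1/3)$, and under the second $(\beta,\sigma^2)=(1/2,1/2)$. If $m\le n^{1/3}/2$, every estimator of $\beta$ based on an audit with budget $m$ errs by at least $1/12$ with probability above $0.4$ under one of the two laws.

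*Proof sketch.* In each case we perturb the covariance of $\nu$ in a direction that changes $q$ by a constant but barely changes the law of the validated records. The direction is the off-diagonal part of $M$ in (a) and a Hadamard matrix in (b). See the Supplement. ∎

For twin pairs, $h_i=1/2$. Part (a) then reflects the fact that a random sample much smaller than $\sqrt n$ rarely contains both members of a pair.

## 4. The size-free theorem

### 4.1 The error model

**Assumption 2 (Error components).** For a constant $s$,

$$\nu=Z\theta+a_1+\dots+a_K+e,$$

where

1. $Z$ is an observed $n\times p$ matrix and $\theta$ is unrestricted;
2. $a_k$ is constant within the cells of factor $k$, and $\mathbb E\|a_k\|^2\le sn$;
3. $\mathbb E\,ee'\preceq sI$.

All components may be random, and they may depend arbitrarily on one another and on $(X,Y)$.

The class $\mathcal S_{\mathrm w}$ is the case $\nu=e$, $s=1$. The cell effects allow persistent reporting biases of workers, firms or years, with any dependence across cells. The researcher need not know which entries of $e$ are correlated.

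The matrix $Z$ may contain $X^*$ and $Y$. Suppose that $X^*$ equals $c_0+c_1X+c_2Y$ plus cell effects and weakly dependent noise, with $c_1$ bounded away from zero. Solving for $X$ gives Assumption 2 with $Z=(\mathbf 1,X^*,Y)$, however strongly dependent $X$ is. This includes a binary treatment with constant misclassification rates whose sum is bounded below one, provided the misclassification events are weakly dependent given $X$.

### 4.2 Dummy matrices have few small eigenvalues

Let $\bar P=K^{-1}\sum_kP_k$. Its kernel is the range of $M$, and its nonzero eigenvalues $\mu_1,\dots,\mu_d$ lie in $(0,1]$. Hence $(I-\bar P)^T\to M$ as $T\to\infty$. Convergence in operator norm can be arbitrarily slow, because a poorly connected design has tiny eigenvalues. The next lemma shows that it cannot have many.

**Lemma 1.** Every $K$-way design satisfies

$$\frac1n\sum_{j=1}^d\log\frac1{\mu_j}\le\rho\log\frac{K^2}{\rho}.$$

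*Proof.* Let $n_c$ be the size of cell $c$, and put $G=D\operatorname{diag}(n_c^{-1/2})$, so that $K\bar P=GG'$. The product of the nonzero eigenvalues of $GG'$ is the sum of its principal minors of order $d$. By the Cauchy–Binet formula, this is the sum of the squares of all $d\times d$ minors of $G$.

Choose a nonsingular $d\times d$ submatrix of $D$, with column set $\mathcal C$. Its determinant is a nonzero integer, so

$$\prod_jK\mu_j\ \ge\ \prod_{c\in\mathcal C}n_c^{-1}.$$

The cell sizes sum to $Kn$. By the arithmetic–geometric mean inequality the right side is at least $(Kn/d)^{-d}$. Thus $\prod_j\mu_j\ge(\rho/K^2)^d$. ∎

### 4.3 The audit

Fix an integer $T\ge2$ and define

$$Q=(I-\bar P)^T,\qquad B=Q-M,\qquad A=Q-BZ(Z'BZ)^+Z'B, \tag{3}$$

where $^+$ denotes the pseudoinverse. The last term removes the bias that $Z\theta$ would otherwise cause. Put

$$\delta_T=K^2\max_j\mu_j(1-\mu_j)^T+\frac1n\sum_{j=1}^d(1-\mu_j)^T .$$

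All of these are computable before any record is validated.

**Theorem 1 (Size-free validation).** Consider any $K$-way design under Assumption 1. Let $\widehat q$ be the pair audit with $r$ pairs and the matrix $A$ in (3), and let $\bar q=\nu'A\nu/n$.

(a) For every realization of the data, $\bar q\ge q$. Moreover $\mathbb E(\widehat q-\bar q)^2\le3(2^T+p)^2/r$.

(b) If Assumption 2 also holds, then $\mathbb E(\bar q-q)\le2s\delta_T$, and

$$\delta_T\le\frac{K^2}{T}+\frac{2\rho\log(2K^2/\rho)}{\log T}.$$

(c) Under both assumptions, with $r\ge256$ and $T=\lfloor\tfrac14\log_2r\rfloor$,

$$\mathbb E|\widehat q-q|\le\frac{C(K,s,p)}{\log\log r}.$$

In particular, any accuracy $\varepsilon$ is attained with a budget that depends only on $(K,s,p,\varepsilon)$.

*Proof sketch.* The absolute row sums of $Q$ are at most $2^T$, which controls the variance. The bias comes from eigenvectors of $\bar P$ with small nonzero eigenvalues. Cell effects of bounded mean square have little weight on them. By Lemma 1 they span a small share of $\mathbb R^n$, so a weakly dependent remainder has little weight on them too. See the Supplement. ∎

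**Remark 1 (Worst case and given case).** The budget in (c) is doubly exponential in $1/\varepsilon$. It establishes that size is not the obstacle, but it is not a practical sample size. In an application one computes $\delta_T$. If the $\mu_j$ are bounded away from zero, $\delta_T$ decays geometrically and the error is polynomially small in $r$.

### 4.4 Two factors and three

With two factors the rate is polynomial on every design.

**Theorem 2 (Two factors).** Consider any two-way design under Assumptions 1 and 2, and let $r\ge2$. The constant $C$ below is universal.

(a) There is a pair audit with $r$ pairs and risk at most $C(1+s+p)\,r^{-1/6}$. Its conditional mean is at least $q$ for every realization.

(b) If $\nu=a_1+e$, there is a pair audit with $r$ pairs and risk at most $C(s+\log r)/\sqrt r$.

*Proof sketch.* Alternating demeaning writes $\|P\nu\|^2$ as a sum of squared averages and contrasts, and (a) truncates that sum. For (b) we also delete the small entries of each contrast. The squared $\ell_1$ norms that remain are bounded by successive decrements of an entropy, and these telescope. See the Supplement. ∎

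Part (b) allows the unit component of the equicorrelated model in Halkiewicz (2026), without his independence assumptions. Its rate is optimal up to the logarithm, because a design with one large cell contains the problem of estimating a normal variance.

No polynomial rate is possible with three factors.

**Theorem 3 (Three factors).** For every $m\ge1$ there is a three-way design on which

$$R(m)\ge\frac{1}{756\log_2(54m^{3/2})}\ \text{ over }\mathcal S_{\mathrm w},\qquad R(m)\ge\frac1{32}\ \text{ over }\mathcal S_{\mathrm{all}}.$$

*Proof sketch.* Three sets of zero-sum constraints can encode the fast Walsh–Hadamard transform. The hard controls of Proposition 1(b) then reappear in a fraction of order $1/\log n$ of the dimensions. See the Supplement. ∎

Repeating a factor extends the theorem to every $K\ge3$. The second inequality shows that Theorem 1(c) is false without a restriction on dependence.

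## 5. Budgets for a given design

### 5.1 A benchmark for all audits

We return to arbitrary controls. For an error class $\mathcal S$ define

$$b(\kappa)=\min_{A=A',\ \|A\|_1\le\kappa n}\ \ \max_{\Sigma_0,\Sigma_1\in\mathcal S}\ \frac{\langle M-A,\ \Sigma_1-\Sigma_0\rangle}{n}.$$

This convex program measures how well $M$ can be approximated by a matrix of small $\ell_1$ norm. Its solution defines a pair audit, and its value limits every other audit.

**Theorem 4 (Pair audits are optimal up to a power).** For any controls, any error class, any $\kappa\ge0$ and all integers $r,m\ge1$,

$$R(2r)\le b(\kappa)+\kappa\sqrt{3/r},\qquad R(m)\ge\tfrac17\,b\big(6m^{3/2}\big).$$

The upper bound is achieved by a pair audit. For nonadaptive audits the lower bound improves to $b(5m)/7$.

Consequently, if some audit with budget $m$ has worst-case risk at most $\varepsilon$, then a pair audit with $\lceil108m^3/\varepsilon^2\rceil$ pairs has worst-case risk at most $8\varepsilon$.

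*Proof.* See the Supplement. ∎

### 5.2 A necessary and sufficient condition

A family of designs, each with an error class, *admits size-free validation* if $R(m)\to0$ uniformly over the family as $m\to\infty$. Define the mass carried by the small entries of $M$,

$$\omega(\eta)=\frac1n\sum_{ij}M_{ij}^2\,\mathbf 1\{|M_{ij}|\le\eta\}.$$

**Corollary 1.**

(a) A family admits size-free validation if and only if $b(\kappa)\to0$ uniformly as $\kappa\to\infty$.

(b) For the class $\mathcal S_{\mathrm w}$, this holds if and only if $\omega(\eta)\to0$ uniformly as $\eta\to0$.

*Proof.* See the Supplement. ∎

Theorem 1 and Corollary 1 together give a structural fact about fixed effects. For each $K$ and $\varepsilon$ there is an $\eta>0$ such that $\omega(\eta)\le\varepsilon$ on every $K$-way design. Thus $M$ is close in mean square to a matrix with at most $\eta^{-2}$ nonzero entries per row. The controls in Proposition 1(b) lack this property.

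### 5.3 Confidence sets and protocol

To estimate $\nu'w/n$ for an observed vector $w\ne0$, draw $r$ records with probabilities $w_i^2/\|w\|^2$ and average $(\|w\|^2/n)\,\nu_i/w_i$. For $w=0$ report zero. Taking $w=MX^*$ and $w=MY$ gives $\widehat l_1$ and $\widehat l_2$.

Fix $\alpha\in(0,1)$, and put $z=2/\sqrt{\alpha r}$ and $z_q=\sqrt3\,(2^T+p)z$. For an interval $\mathcal I$, let $\mathcal B(\mathcal I)$ be the set of ratios

$$\frac{S^*-x_2}{H^*-2x_1+x_3},\qquad |x_1-\widehat l_1|\le z\sqrt{H^*},\quad |x_2-\widehat l_2|\le z\sqrt{H_Y},\quad x_3\in\mathcal I,$$

that have a positive denominator.

**Proposition 2 (Finite-sample coverage).** In the setting of Theorem 1, suppose $H>0$ almost surely.

(a) Under Assumption 1 alone, $\mathcal B([0,\widehat q+z_q])$ contains $\beta^{\mathrm{or}}$ with probability at least $1-\alpha$.

(b) Under Assumptions 1 and 2, so does $\mathcal B([\widehat q-z_q-8s\delta_T/\alpha,\ \widehat q+z_q])$.

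*Proof.* The estimator of $\nu'w/n$ is conditionally unbiased, with conditional variance at most $(\|w\|^2/n)(\|\nu\|^2/n)/r$. By Markov's inequality, each of the constraints on $x_1$ and $x_2$ fails at the true value with probability at most $\alpha/4$. By Theorem 1 the same bound holds for the event $|\widehat q-\bar q|>z_q$ and, under Assumption 2, for the event $\bar q-q>8s\delta_T/\alpha$. Now use $0\le q\le\bar q$ and (1). ∎

On the same event, the range of denominators divided by $H^*$ covers the within reliability.

> **Validation protocol.**
>
> 0. Check that the high-dimensional controls are dummies. Choose units so that Assumption 1 holds.
> 1. Choose $Z$, compute $\delta_T$ for several values of $T$, and pick $(T,r)$.
> 2. Draw $r$ pairs for $q$ and $r$ records for each linear term. Validate these $4r$ records.
> 3. Report the set in Proposition 2(a). If it lies close to the uncorrected coefficient, that coefficient is certified with no assumption on dependence.
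> 4. Otherwise report the set in Proposition 2(b) as well, over a range of values of $s$.

## 6. Extensions

**A few continuous controls.** Adding $p_0$ arbitrary controls replaces $M$ by $M-\Pi$, where $\Pi$ is a projection of rank at most $p_0$. Subtract $\Pi$ from the matrix $A$ in (3). The bias is unchanged, and the proof of Lemma 3 gives Theorem 1 with $p+p_0$ in place of $p$.

**Several mismeasured variables.** Cross terms such as $\nu'M\widetilde\nu$ are differences of the quadratic forms at $(\nu+\widetilde\nu)/2$ and $(\nu-\widetilde\nu)/2$. Both vectors satisfy Assumptions 1 and 2 if $\nu$ and $\widetilde\nu$ do with a common $Z$. Theorem 1 therefore covers a fixed number of mismeasured regressors and a mismeasured outcome.

**Sampling without forming $Q$.** Start at a uniformly chosen record $i$ and draw $\ell\sim\mathrm{Binomial}(T,1/2)$. Take $\ell$ steps, each time choosing a factor at random and moving to a uniformly chosen record in the current cell. If the walk ends at $j$, then $2^T(-1)^\ell\nu_i\nu_j$ is conditionally unbiased for $\nu'Q\nu/n$, by the binomial theorem.

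## 7. Discussion

Under Assumptions 1 and 2, the external input required by a reliability diagnostic can be obtained from a validation study whose size does not grow with the data. The records must be selected in pairs that reflect the design. The guarantee uses the integrality of the dummies, and it has no counterpart for general controls.

The results have three limitations. First, for three or more factors the worst-case rate is determined only between $1/\log m$ and $1/\log\log m$. Second, Theorem 4 locates the optimal budget only up to a power. Third, a fixed budget recovers the standardized coefficient to a fixed accuracy, which is not the precision of the full-sample standard error. The paper is theoretical, and it gives no evidence on the size of $\delta_T$ in empirical designs.

## References

Aaronson, S., Ambainis, A. (2018). Forrelation: a problem that optimally separates quantum from classical computing. *SIAM Journal on Computing* 47.

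Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., Zrnic, T. (2023). Prediction-powered inference. *Science* 382.

Bansal, N., Sinha, M. (2021). $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*.

Battaglia, L., Christensen, T., Hansen, S., Sacher, S. (2024). Inference for regression with variables generated by AI or machine learning. arXiv:2402.15585.

Bound, J., Brown, C., Duncan, G., Rodgers, W. (1994). Evidence on the validity of cross-sectional and longitudinal labor market data. *Journal of Labor Economics* 12.

Broska, D., Howes, M. (2026). Cluster-robust prediction-powered inference. arXiv:2610.09601.

Chamberlain, G., Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Chen, X., Hong, H., Tamer, E. (2005). Measurement error models with auxiliary data. *Review of Economic Studies* 72.

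De Loera, J., Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17.

Donoho, D., Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Gao, J., Mao, Y., Yan, Y. (2026). AI-generated regressors in two-way fixed effects panels: validation-based estimation and inference. arXiv:2612.33933.

Griliches, Z., Hausman, J. (1986). Errors in variables in panel data. *Journal of Econometrics* 31.

Gurel-Gurevich, O., Nachmias, A., Sachdeva, S. (2026). A tight bound on localization of electrical flows. Preprint.

Halkiewicz, S. M. S. (2026). Breakdown reliability for saturated fixed-effect inference. arXiv:2608.06053.

Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lück, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis* 4.

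Lyons, R., Oveis Gharan, S. (2018). Sharp bounds on random walk eigenvalues via spectral embedding. *International Mathematics Research Notices*.

Rosenberg, A. S. (2026). Reliable panel regression: a default workflow for slow-moving, mismeasured variables. arXiv:2606.14009.

Schild, A., Rao, S., Srivastava, N. (2018). Localization of electrical flows. *SODA*.

---

# Supplement

## A. Auxiliary results

**Lemma 2 (Information in an audit).** Let $\Sigma_0,\Sigma_1$ belong to an error class. Put $\Delta=\Sigma_1-\Sigma_0$ and

$$C_t=\tfrac12(I+\Sigma_0+t\Delta),\qquad 0\le t\le1.$$

Under $\mathbb P_t$, let $\nu\sim N(0,C_t)$ be independent of $(X^*,Y)$, whose law does not depend on $t$. For an audit with budget $m$ put $J=m^{3/2}\|\Delta\|_{\max}$. For a nonadaptive audit with sample $\mathcal A$, one may instead take $J^2=\frac12\mathbb E\|\Delta_{\mathcal A}\|_F^2$, where $\Delta_{\mathcal A}$ is the principal submatrix.

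(a) Every statistic $\psi$ computed by the audit satisfies $|\mathbb E_1\psi-\mathbb E_0\psi|\le J\sup_t(\mathbb E_t\psi^2)^{1/2}$.

(b) If the audit has worst-case risk at most $\varepsilon>0$ over the class, then $\langle M,\Delta\rangle/n\le7\varepsilon+6J$.

*Proof.* (a) Condition on $(X^*,Y)$ and on the audit's randomization. In the adaptive case we may assume that $m\le n$ and that exactly $m$ distinct records are selected. Let $y$ list the observed errors in order. It determines the ordered sample $\mathcal A$. By the chain rule, the density of $y$ is the $N(0,(C_t)_{\mathcal A})$ density evaluated at $y$.

Let $LL'=(C_t)_{\mathcal A}$ be the Cholesky factorization, and put

$$\xi=L^{-1}y,\qquad G=\tfrac12L^{-1}\Delta_{\mathcal A}(L^{-1})'.$$

Each $\xi_k$ is a standardized prediction error given the earlier answers. The $\xi_k$ are therefore independent standard normal variables under $\mathbb P_t$. The score for $t$ is

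$$\tfrac12(\xi'G\xi-\operatorname{tr}G)=\sum_k\Big\{\xi_k\sum_{j<k}G_{kj}\xi_j+\tfrac12G_{kk}(\xi_k^2-1)\Big\}.$$

Because $L$ is triangular, the leading $k\times k$ block of $G$ is known before the $k$th answer. The summands are thus martingale differences, and the Fisher information is

$$\mathbb E_t\sum_k\Big\{\Big(\sum_{j<k}G_{kj}\xi_j\Big)^2+\tfrac12G_{kk}^2\Big\}. \tag{4}$$

Since $C_t\succeq I/2$, we have $\|G\|_F\le\|\Delta_{\mathcal A}\|_F\le m\|\Delta\|_{\max}$. By Cauchy–Schwarz, (4) is at most

$$\tfrac12m^2\|\Delta\|_{\max}^2\,\mathbb E_t(1+\|\xi\|^2)\le m^3\|\Delta\|_{\max}^2 .$$

For a nonadaptive audit $G$ is conditionally nonrandom, and (4) equals $\frac12\|G\|_F^2$. After averaging over the conditioning variables, the information is at most $J^2$ in both cases. Write the difference of the densities at $t=1$ and $t=0$ as the integral of the derivative, and apply Cauchy–Schwarz at each $t$. This gives (a).

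(b) By convexity each $C_t$ lies in the class, and $\mathbb P_t$ satisfies Assumption 1. Hence $\mathbb E_tq^2\le\mathbb E_t(\|\nu\|^2/n)^2\le3$.

Let $\psi$ and $q^c$ be $\widehat q$ and $q$ clipped to $[0,1/\varepsilon]$. Then $\mathbb E_t|\psi-q^c|\le\varepsilon$, so $\mathbb E_t(\psi-q^c)^2\le1$ and

$$(\mathbb E_t\psi^2)^{1/2}\le1+\sqrt3<3 .$$

Also $0\le q-q^c\le\varepsilon q^2/4$, so $|\mathbb E_t\psi-\mathbb E_tq|\le7\varepsilon/4$. Part (a) now gives

$$\frac{\langle M,\Delta\rangle}{2n}=\mathbb E_1q-\mathbb E_0q\le\frac{7\varepsilon}{2}+3J .\qquad\blacksquare$$

**Lemma 3 (Audits from an upper bound on $M$).** Let $Q$ be nonrandom and symmetric, with $M\preceq Q\preceq I$ and absolute row sums at most $\kappa_0$. Define $B$ and $A$ from $Q$ as in (3), and put $\bar q=\nu'A\nu/n$. Then $\bar q\ge q$. Under Assumption 1 the pair audit satisfies $\mathbb E(\widehat q-\bar q)^2\le3(\kappa_0+p)^2/r$. Under Assumption 2, with $a=\sum_ka_k$,

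$$\mathbb E(\bar q-q)\le\frac2n\big(\mathbb E\,a'Ba+s\operatorname{tr}B\big).$$

*Proof.* The matrix $F=Q-A$ equals $B^{1/2}\Pi B^{1/2}$, where $\Pi$ projects on the column space of $B^{1/2}Z$. Therefore

$$n(\bar q-q)=\nu'(B-F)\nu=\min_\vartheta\,(\nu-Z\vartheta)'B(\nu-Z\vartheta)\ge0 .$$

At $\vartheta=\theta$ the expression being minimized is at most $2a'Ba+2e'Be$. Since $\mathbb E\,e'Be\le s\operatorname{tr}B$, this proves the bias bound.

We have $0\preceq F\preceq I$ and $\operatorname{rank}F\le p$, so $F=\sum_{k\le p}f_kf_k'$ with $\|f_k\|\le1$. Cauchy–Schwarz gives

$$\|F\|_1\le pn,\qquad \sum_{ij}|F_{ij}|\nu_i^2\nu_j^2\le p\sum_i\nu_i^4 .$$

The same two bounds hold for $Q$ with $\kappa_0$ in place of $p$, because $2\nu_i^2\nu_j^2\le\nu_i^4+\nu_j^4$. All four hold for every realization, so dependence between $Z$ and $\nu$ is harmless. Substitute in (2) and take expectations. ∎

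For the next lemma consider a two-way design. Let $W_j$ be the alternating product of $j$ averaging matrices whose rightmost factor is $P_2$. Thus $W_1=P_2$, $W_2=P_1P_2$ and $W_{j+2}=W_jP_1P_2$. Define

$$G_j=W_jM_1,\qquad Q_T=M_1-\sum_{j=1}^TG_j'G_j,\qquad B_T=Q_T-M .$$

**Lemma 4 (Alternating demeaning).** For $T\ge1$ we have $M\preceq Q_T\preceq I$, and the absolute row sums of $Q_T$ are at most $4T+2$. Moreover $\operatorname{tr}B_T\le6n/\sqrt T$. If $a_k$ lies in the range of $P_k$ for $k=1,2$, then

$$(a_1+a_2)'B_T(a_1+a_2)\le\|a_2\|^2/T .$$

*Proof.* *Step 1: the expansion.* Let $P_{(j)}$ be $P_2$ for odd $j$ and $P_1$ for even $j$. Given $x$, put $x_0=M_1x$ and $x_j=x_{j-1}-P_{(j)}x_{j-1}$. Since $P_{(j+1)}x_{j-1}=0$,

$$P_{(j+1)}x_j=-P_{(j+1)}P_{(j)}x_{j-1}.$$

By induction $P_{(j)}x_{j-1}=(-1)^{j-1}G_jx$. Pythagoras' theorem gives $\|x_T\|^2=x'Q_Tx$. By von Neumann's theorem, alternating projections on two subspaces converge to the projection on their intersection. Thus $x_T\to Mx$, and $B_T=\sum_{j>T}G_j'G_j\succeq0$.

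Each $G_j$ is a difference of two doubly stochastic matrices, so its absolute row and column sums are at most 2. This gives the bound on the row sums of $Q_T$.

*Step 2: spectral form.* Let $\Omega=P_2P_1P_2$, acting on the range of $P_2$, with eigenvalues $c\in[0,1]$. On that space $W_j'W_j=\Omega^{j-1}$ and $P_2M_1P_2=I-\Omega$. Summing over $j>T$ and using $M_1a_1=0$ gives

$$\operatorname{tr}B_T=\sum_{c<1}c^T,\qquad (a_1+a_2)'B_T(a_1+a_2)=a_2'(I-\Omega)\Omega^Ta_2\le\frac{\|a_2\|^2}{T}.$$

*Step 3: counting eigenvalues.* Let $\Pi$ project on the eigenvectors of $\Omega$ with $0<1-c\le t$. Fix a record $i$ with $h=\Pi_{ii}^{1/2}>0$, and let $v$ be the $i$th column of $\Pi$ divided by $h$. Then

$$\|v\|=1,\qquad v_i=h,\qquad \|M_1v\|^2\le t,$$

and $v$ is constant on the cells of factor 2.

Form the bipartite graph whose vertices are cells and whose edges are records. The indicator of each connected component is an eigenvector of $\Omega$ with $c=1$, so $v$ sums to zero on each component. There is therefore a shortest path from the factor-2 cell of $i$ to a factor-2 cell on which $v\le h/2$. Suppose it crosses $\ell$ cells of factor 1.

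Its first $\ell$ factor-2 cells have $v>h/2$, so $\ell h^2/4\le1$. Each factor-1 cell on the path contributes to $\|M_1v\|^2$ at least half the squared change in $v$ across it. By Cauchy–Schwarz,

$$t\ge\frac{(h/2)^2}{2\ell}\ge\frac{h^4}{32}.$$

Hence $\operatorname{tr}\Pi\le n\sqrt{32t}$. Using $c^T\le e^{-T(1-c)}$, we conclude that

$$\sum_{c<1}c^T\le\int_0^\infty Te^{-Tt}\,n\sqrt{32t}\,dt=n\sqrt{8\pi/T}\le\frac{6n}{\sqrt T}.\qquad\blacksquare$$

## B. Proofs

### Proof of Proposition 1

(a) Apply Lemma 2 with $\Sigma_1=M$ and with $\Sigma_0$ the diagonal part of $M$. Both lie in $\mathcal S_{\mathrm w}$. Then $\Delta$ has zero diagonal, and

$$\langle M,\Delta\rangle=\|\Delta\|_F^2=\sum_ih_i(1-h_i)\le n/4 .$$

Two distinct records are both sampled with probability at most $(m/n)^2$. Thus $J^2\le m^2/(8n)$ and $6J\le3m/\sqrt n$. Lemma 2(b) gives the claim.

(b) Let $U$ be the normalized Walsh–Hadamard matrix of order $n$. It is symmetric and orthogonal, with trace zero and entries $\pm n^{-1/2}$. Choose controls with $P=(I-U)/2$. Take $\Sigma_0=P$ and $\Sigma_1=M$, so that $\Delta=U$.

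For $t\in\{0,1\}$, let $Y\sim N(0,I)$ and $\nu\sim N(0,C_t)$ be independent. Set $X^*=MY$ and $X=MY-\nu$. The vectors $M\nu$ and $P\nu$ are independent, and $M\nu$ has covariance $\frac{1+t}{2}M$.

Put $\beta=2/(3+t)$. The vector $w=MY-\beta MX$ is uncorrelated with $X$, hence independent of it, and has covariance $(1-\beta)M$. Realize $PY$ as $w_1+w_2$, where $w_1\sim N(0,(1-\beta)P)$ and $w_2\sim N(0,\beta P)$ are independent of each other and of $(MY,\nu)$. Then

$$Y=\beta X+(w_2-\beta PX)+(w+w_1).$$

The middle term lies in the column space of $D$. The last term is $N(0,(1-\beta)I)$ and is independent of $(X,w_2)$. This is the stated model.

Apply Lemma 2(a) with $\psi=1$ if $\widehat\beta>7/12$ and $\psi=-1$ otherwise. The probabilities of $\{\widehat\beta>7/12\}$ under the two laws differ by at most $m^{3/2}/(2\sqrt n)<0.18$. The two error probabilities therefore sum to more than $0.82$. ∎

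### Proof of Theorem 1

The matrix $Q=(I-\bar P)^T$ is the identity on the range of $M$ and has eigenvalues $(1-\mu_j)^T$ on its orthogonal complement. So $M\preceq Q\preceq I$. Since $\bar P$ is doubly stochastic, the absolute row sums of $Q$ are at most $2^T$. Lemma 3 gives (a).

For (b), note that $a=[P_1\ \cdots\ P_K]\,(a_1',\dots,a_K')'$ and that $\sum_kP_kP_k'=K\bar P$. Hence

$$a'Ba\le K\,\|B^{1/2}\bar PB^{1/2}\|_{\mathrm{op}}\sum_k\|a_k\|^2=K\max_j\mu_j(1-\mu_j)^T\sum_k\|a_k\|^2 .$$

Together with $\operatorname{tr}B=\sum_j(1-\mu_j)^T$, Lemma 3 gives $\mathbb E(\bar q-q)\le2s\delta_T$.

On $[0,1]$ we have $\mu(1-\mu)^T\le1/T$. By Lemma 1, at most $2n\rho\log(K^2/\rho)/\log T$ of the $\mu_j$ are below $T^{-1/2}$. Each of the others satisfies $(1-\mu_j)^T\le e^{-\sqrt T}\le1/\log T$. Therefore

$$\frac{\operatorname{tr}B}{n}\le\frac{2\rho\log(K^2/\rho)+\rho}{\log T}\le\frac{2\rho\log(2K^2/\rho)}{\log T}.$$

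For (c), the risk is at most $\sqrt3\,(r^{1/4}+p)/\sqrt r+2s\delta_T$. Finally, $\rho\log(2K^2/\rho)\le\log(3K^2)$ for $0<\rho\le1$. ∎

### Proof of Theorem 2

(a) Apply Lemma 3 to the matrix $Q_T$ of Lemma 4. The risk is at most

$$(4T+2+p)\sqrt{3/r}+14s/\sqrt T .$$

Take $T=\lceil r^{1/3}\rceil$.

(b) Put $T=r$ and $\eta=r^{-3}$. Row $i$ of $G_j$ is $g_{ij}=x-y$, where $x$ is row $i$ of $W_j$ and $y=xP_1$. Both $x$ and $y$ are probability vectors. Form $\widetilde g_{ij}$ by keeping the coordinates $k$ with $x_k+y_k>\eta$ and setting the others to zero. Define

$$\widetilde A=M_1-\sum_{j=1}^T\sum_{i=1}^n\widetilde g_{ij}'\widetilde g_{ij},\qquad A=M_1\widetilde AM_1 .$$

*Step 1: bias.* We have $\|g_{ij}-\widetilde g_{ij}\|^2\le\eta\sum_k(x_k+y_k)=2\eta$, and $\|\widetilde g_{ij}\|\le\|g_{ij}\|\le\|x\|\le1$. Thus

$$\|g_{ij}'g_{ij}-\widetilde g_{ij}'\widetilde g_{ij}\|_*\le2\sqrt{2\eta}\le3\sqrt\eta .$$

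By Lemma 4,

$$\|\widetilde A-M\|_*\le\frac{6n}{\sqrt T}+3nT\sqrt\eta=\frac{9n}{\sqrt r}.$$

The matrix $A-M=M_1(\widetilde A-M)M_1$ obeys the same bound and annihilates $a_1$. Its spectral decomposition gives

$$\mathbb E|\nu'(A-M)\nu|=\mathbb E|e'(A-M)e|\le s\|A-M\|_*\le\frac{9sn}{\sqrt r}.$$

*Step 2: the $\ell_1$ norm.* Let

$$\varphi(v)=(v+\eta)\log(1+v/\eta),\qquad \Phi(x)=\sum_k\varphi(x_k).$$

Then $\varphi(0)=0$ and $\varphi''(v)=1/(v+\eta)$. By convexity, $0\le\Phi\le\varphi(1)$ on probability vectors, and multiplication by a doubly stochastic matrix cannot increase $\Phi$.

The vector $y$ is constant on the cells of factor 1 and has the same cell sums as $x$. Hence $\sum_k\varphi'(y_k)(x_k-y_k)=0$. Taylor's theorem and Cauchy–Schwarz give

$$\Phi(x)-\Phi(y)\ge\sum_k\frac{(x_k-y_k)^2}{2(x_k+y_k+\eta)}\ge\sum_{k:\,x_k+y_k>\eta}\frac{(x_k-y_k)^2}{4(x_k+y_k)}\ge\frac{\|\widetilde g_{ij}\|_1^2}{8}.$$

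Row $i$ of $W_{j+2}$ is $yP_2$, and $\Phi(yP_2)\le\Phi(y)$. So $\|\widetilde g_{ij}\|_1^2/8$ is at most the decrease in $\Phi$ from row $i$ of $W_j$ to row $i$ of $W_{j+2}$. The sums over odd $j$ and over even $j$ each telescope, giving $\sum_j\|\widetilde g_{ij}\|_1^2\le16\varphi(1)$ for every $i$.

The absolute row and column sums of $M_1$ are at most 2. Therefore

$$\|A\|_1\le4\|\widetilde A\|_1\le4n\{2+16\varphi(1)\}\le Cn\log r .$$

Combine (2) with Step 1. ∎

### Proof of Theorem 3

Let $L=\lceil\log_2(54m^{3/2})\rceil$ and $N=4^L$. Let $U^{(4)}$ be the normalized Walsh–Hadamard matrix of order 4, whose entries are $\pm1/2$. Put

$$U_k=I_{4^{k-1}}\otimes U^{(4)}\otimes I_{4^{L-k}},\qquad U=U_L\cdots U_1 .$$

Each $U_k$ is orthogonal. The matrix $U$ is symmetric and orthogonal, with entries $\pm N^{-1/2}$. Consider the following system in $\xi^0,\dots,\xi^L\in\mathbb R^N$:

$$2\xi^k-2U_k\xi^{k-1}=0,\qquad k=1,\dots,L. \tag{5}$$

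Its coefficients are integers. For each scalar variable, their absolute values sum to at most 6.

*Step 1: the design.* Give each scalar variable its own cycle of records. The cycle has length $12(L-1)$ for coordinates of $\xi^0$ and $\xi^L$, and length 12 otherwise. Thus $n=36N(L-1)$. Label the records of each cycle alternately by $\sigma_i=+1$ and $\sigma_i=-1$.

The cells of factors 1 and 2 are the pairs of adjacent records, assigned alternately to the two factors. A vector sums to zero on all these cells exactly when, on each cycle, it equals $\sigma_i$ times a constant. Identify that constant with the value of the variable.

Factor 3 has one cell for each scalar equation in (5). If a variable has coefficient $c$ in that equation, the cell receives $|c|$ unused records with label $\operatorname{sign}(c)$ from the variable's cycle. This is possible because each cycle has at least six records of each label. All remaining records form one further cell. Its zero-sum constraint is redundant, because the constraints of factor 1 already force the total sum to vanish.

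The range of $M$ consists of the vectors that sum to zero on every cell. It therefore corresponds exactly to the solutions of (5), which are parametrized by $\xi^0$. The record vector of a solution has squared norm $36(L-1)\|\xi^0\|^2$. One third of this lies on the cycles of $\xi^0$, and one third on the cycles of $\xi^L=U\xi^0$.

*Step 2: the perturbation.* For $k\in\{0,L\}$, let $V_k$ be the $n\times N$ matrix whose $j$th column is $\sigma/\sqrt{12(L-1)}$ on the cycle of $\xi_j^k$ and zero elsewhere. The $2N$ columns of $V_0$ and $V_L$ are orthonormal. By Step 1, $M=OO'$ for an $n\times N$ matrix $O$ with orthonormal columns that satisfies

$$V_0'O=I/\sqrt3,\qquad V_L'O=U/\sqrt3 .$$

Define the projections

$$\Sigma_\pm=\tfrac12(V_0\pm V_LU)(V_0\pm V_LU)'\in\mathcal S_{\mathrm w}.$$

Their difference is $\Delta=V_0UV_L'+V_LUV_0'$, and

$$\frac{\langle M,\Delta\rangle}{n}=\frac{2N}{3n}=\frac1{54(L-1)},\qquad \|\Delta\|_{\max}=\frac1{12(L-1)\sqrt N}.$$

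Since $\sqrt N\ge54m^{3/2}$, we have $6J\le1/\{108(L-1)\}$. Lemma 2(b) gives $7R(m)\ge1/\{108(L-1)\}$. The first bound follows because $L-1\le\log_2(54m^{3/2})$.

The matrices $24(L-1)\Sigma_\pm$ have diagonal entries at most one, so they lie in $\mathcal S_{\mathrm{all}}$. Using them multiplies both $\Delta$ and $J$ by $24(L-1)$. This gives $7R(m)\ge2/9$, and $2/63>1/32$. ∎

### Proof of Theorem 4

*Upper bound.* Let $A$ attain $b(\kappa)$, and let $\mathcal E$ be the event $\{\nu'(M-A)\nu\ge0\}$. Put

$$\Sigma_1=\mathbb E[\nu\nu'\mathbf 1_{\mathcal E}],\qquad \Sigma_0=\mathbb E[\nu\nu'\mathbf 1_{\mathcal E^c}].$$

Both matrices lie between $0$ and $\mathbb E\nu\nu'$, so they belong to $\mathcal S$. Hence

$$\frac{\mathbb E|\nu'(M-A)\nu|}{n}=\frac{\langle M-A,\Sigma_1-\Sigma_0\rangle}{n}\le b(\kappa).$$

By (2), sampling adds at most $\kappa\sqrt{3/r}$ to the risk.

*Lower bound.* The objective defining $b$ is affine in each argument, and both domains are compact and convex. The minimax theorem gives

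$$b(\kappa)=\max_{\Delta\in\mathcal S-\mathcal S}\Big\{\frac{\langle M,\Delta\rangle}{n}-\kappa\|\Delta\|_{\max}\Big\}.$$

Suppose an audit with budget $m$ has worst-case risk at most $\varepsilon>0$. For $\kappa=6m^{3/2}$, Lemma 2(b) bounds the expression in braces by $7\varepsilon$ for every $\Delta$. For a nonadaptive audit $J\le m\|\Delta\|_{\max}/\sqrt2$, so $\kappa=5m$ suffices.

The final statement follows by using $\kappa=6m^{3/2}$ and $r\ge3\kappa^2/\varepsilon^2$ in the upper bound. ∎

### Proof of Corollary 1

Part (a) is immediate from Theorem 4. For (b), the set $\mathcal S_{\mathrm w}-\mathcal S_{\mathrm w}$ is the operator-norm unit ball of symmetric matrices. Hence

$$b(\kappa)=\min_{A=A',\ \|A\|_1\le\kappa n}\|M-A\|_*/n .$$

*Sufficiency.* Let $A$ keep the entries of $M$ that exceed $\eta$ in absolute value. Then $\|A\|_1\le\|M\|_F^2/\eta\le n/\eta$. Also

$$\|M-A\|_*\le\sqrt n\,\|M-A\|_F=n\sqrt{\omega(\eta)} .$$

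So $b(1/\eta)\le\sqrt{\omega(\eta)}$.

*Necessity.* Fix $\varepsilon>0$, and choose $\kappa>0$ with $b(\kappa)\le\varepsilon$ throughout the family. For a given design, let $A$ attain $b(\kappa)$. At most $\varepsilon n$ rows of $A$ have absolute sum above $\kappa/\varepsilon$. Let $\Pi$ be the coordinate projection on the other rows, and put $A_1=\Pi A\Pi$. The absolute row sums and the operator norm of $A_1$ are at most $\kappa/\varepsilon$. Moreover,

$$\|M-A_1\|_*\le\|(I-\Pi)M\|_*+\|\Pi M(I-\Pi)\|_*+\|\Pi(M-A)\Pi\|_*\le3\varepsilon n .$$

Let $A_2$ be $A_1$ with its eigenvalues clipped to $[0,1]$. This is the Frobenius projection of $A_1$ on the convex set $\mathcal S_{\mathrm w}$, which contains $M$. Since $\|M-A_2\|_{\mathrm{op}}\le1$,

$$\|M-A_2\|_F^2\le\langle M-A_2,M-A_1\rangle\le3\varepsilon n .$$

Choose a polynomial $f$, depending only on $(\kappa,\varepsilon)$, that is within $\sqrt\varepsilon/4$ of the clipping function on $[-\kappa/\varepsilon,\kappa/\varepsilon]$. Then $A_3=f(A_1)$ satisfies $\|M-A_3\|_F\le2\sqrt{\varepsilon n}$. The maximal absolute row sum is submultiplicative, so $\|A_3\|_1\le C(\kappa,\varepsilon)\,n$.

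Let $M^\eta$ keep the entries of $M$ that are at most $\eta$ in absolute value. Then

$$\omega(\eta)=\frac{\langle M^\eta,A_3\rangle+\langle M^\eta,M-A_3\rangle}{n}\le C(\kappa,\varepsilon)\,\eta+2\sqrt{\varepsilon\,\omega(\eta)} .$$

Thus $\omega(\eta)\le2C(\kappa,\varepsilon)\,\eta+4\varepsilon$ throughout the family. Let $\eta\to0$ and then $\varepsilon\to0$. ∎
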